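\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\begin{center}
\Large\bf Steady-state overflow probabilities in heavy traffic for a queue with many long-range dependent Poisson sources
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A link is fed by $N$ i.i.d.\ sources, each emitting Poisson packets at a bounded stationary random rate. Heavy-tailed ON/OFF sources are the main example. We approximate the steady-state probability that the workload exceeds $b$, with a bound on the \emph{relative} error that is uniform in $N$, the load and $b$. Let $\delta\le N$ be the spare capacity and $I\ge1$ the Chernoff exponent of overflow. Suppose that packet sizes have an exponential moment and that rate correlations decay at some polynomial speed. Then the overflow probability equals a Gaussian boundary crossing probability up to a relative error $O((I/\min(b,\delta))^{1/4}\log^2N)$, whenever this quantity is small. For mixing sources with power-law covariance we evaluate it in closed form over a polynomial range of parameters. We also find where the classical approximations fail. The M/G/1 formula has vanishing relative error at all loads when $b=o(\sqrt N)$, for any packet size law with finite mean, and this order is sharp. This answers a question of W.~Dai. Within the range of the main formula, the Gaussian queue is accurate when $I^2=o(\min(b,\delta))$, and for heavy-tailed ON/OFF sources with $b\gg\delta$ we compute its error factor when $I^2$ is of order $\delta$. For these sources and $\log N\ll\delta\ll N$, we obtain on the logarithmic scale the crossover from Weibull to power decay.
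\end{abstract}

\section{Introduction}

Packet traffic is commonly described as a superposition of many ON/OFF sources with heavy-tailed periods (Taqqu {\em et al.}~\cite{TWS}). What one mainly wants from such a model is the steady-state probability that the backlog exceeds a buffer level $b$. The literature offers three answers, and they disagree. If the number $N$ of sources grows while the load and $b$ are fixed, the probability tends to its M/G/1 value, which is exponential in $b$ (Cao and Ramanan~\cite{CR}). If the input is replaced by fractional Brownian motion (FBM), it is Weibullian (Norros~\cite{No}, H\"usler and Piterbarg~\cite{HP}). If $b$ grows while $N$ is fixed, heavy-tailed ON-periods make it a power of $b$ (Zwart {\em et al.}~\cite{ZBM}). None of these limits says which answer applies to a given link.

Dai~\cite{Dai} considered Poisson ON/OFF sources with general packet sizes and let the load tend to one with $N$. He proved that the workload converges on compact time intervals to a reflecting Gaussian process or a reflecting FBM. He left open whether the limit of Cao and Ramanan extends to this model, and noted that its dependence on the relation between the load and $N$ was unknown. For fluid sources, Gaussian limits of the stationary workload are given in Brichet {\em et al.}~\cite{BRSV} and D\c{e}bicki and Mandjes~\cite{DM}. These results concern weak convergence, so they do not determine small overflow probabilities.

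In this paper the number of sources, the load and the level vary together. We prove a single formula for the stationary overflow probability, with an explicit bound on its relative error. The formula uses the Gaussian process that has the covariance of the input. However, the straight boundary of the Gaussian queue is replaced by a curve computed from the effective bandwidth of the true sources. Up to powers of $\log N$, the formula holds as long as minus the logarithm of the overflow probability is small compared with both the buffer, counted in packets, and the spare capacity, counted in peak rates. We assume an exponential moment for packet sizes and some polynomial decay of correlations. No renewal or mixing structure is needed. For mixing sources with power-law covariance, in a polynomial range of parameters, the formula becomes the FBM prefactor multiplied by the exponential of the true, non-Gaussian exponent.

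We then locate the three classical answers. The Poisson answer is accurate at all loads for buffers of $o(\sqrt N)$ packets, and in general no further. This settles Dai's question. For heavy-tailed ON/OFF sources, the Gaussian answer acquires an explicit error factor when the exponent reaches the square root of the spare capacity. It stays correct on the logarithmic scale until the exponent reaches the spare capacity itself, and there an explicit function joins the Weibull law to the power law. This last result is logarithmic only. Apart from the Poisson theorem, our results require heavy traffic and a spare capacity that grows at least like a power of $\log N$.

The exponent that we use comes from the many-sources large deviations of Botvich and Duffield~\cite{BD} and Courcoubetis and Weber~\cite{CW}. Likhanov and Mazumdar~\cite{LM} found its prefactor in discrete time, and Mandjes and Borst~\cite{MB} its growth for long-tailed sources. These works keep the load fixed. Wischik~\cite{Wi} and Cruise {\em et al.}~\cite{CDT} allow heavy load and obtain logarithmic asymptotics. Addie {\em et al.}~\cite{ANZ} pointed out that the power law may set in only at extremely high levels. For the M/G/1 queue, approximations uniform in the load and the level are due to Olvera-Cravioto {\em et al.}~\cite{OBG} and Olvera-Cravioto and Glynn~\cite{OG}. They rest on a random walk structure that is absent here.

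Our main tool is a Cram\'er--Petrov theorem for the maximum of many correlated sums. For a single sum it reduces to the classical approximation by the signed root of the Legendre transform (Petrov~\cite{Pe}). The relative error bounds for maxima that we know of, such as \cite{CL,KMB,MD}, compare with a Gaussian maximum at the same thresholds, and so stop where the Cram\'er correction begins. Our proof combines a mixture change of measure, as in Siegmund and Yakir~\cite{SY}, with Lindeberg's method for smoothed maxima, as in Chatterjee~\cite{Ch}. The logistic smoothing is also used by Chernozhukov {\em et al.}~\cite{CCKK}. The new observation is that the signed root nearly preserves all distances between the tilted measures.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\bar\Phi$ is the standard normal tail. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between two positive constants.

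Section~\ref{model} describes the model, Section~\ref{results} states the theorems, and Section~\ref{proofs} proves them.

\section{Queueing model formulation}\label{model}

We choose units in which the peak packet rate of a source and the mean packet size are both one. Let $W_1,\dots,W_N$ be i.i.d.\ stationary measurable processes with values in $[0,1]$ and mean $\gamma\in(0,1)$. Given these processes, the sources emit packets independently, source $n$ according to a Poisson process with intensity $W_n(t)$. Packet sizes are i.i.d.\ copies of a positive variable $v$ with $Ev=1$, independent of the arrivals. The server is work-conserving with rate
\[
\mu=N\gamma+\delta,\qquad\delta>0 .
\]
We call $\delta$ the \emph{spare capacity}. The load is $\rho=N\gamma/\mu$.

All our assumptions are invariant under time reversal, so we let $t$ run backwards from the moment of observation. Let $T_n(t)=\int_0^tW_n(s)ds$, let $A_n(t)$ be the work brought by source $n$ in $[0,t]$, and put $A=\sum_nA_n$ and $X(t)=A(t)-N\gamma t$. The stationary workload is
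\[
L=\sup_{t\ge0}\,(X(t)-\delta t).
\]
Write $\psi(\theta)=Ee^{\theta v}-1$, $Y_t=T_1(t)/t-\gamma$ and $V(t)=EY_t^2$. Conditioning on the intensities gives
\begin{align}
\kappa_t(\theta)&:=\log Ee^{\theta X(t)}=N\gamma t(\psi(\theta)-\theta)+N\log Ee^{\psi(\theta)tY_t},\label{kappa}\\
\sigma^2(t)&:=\Var X(t)=N\gamma t\,Ev^2+Nt^2V(t).\nonumber
\end{align}
For a level $b>0$ we define the Chernoff exponents
\[
I(t)=\sup_{\theta\ge0}\{\theta(b+\delta t)-\kappa_t(\theta)\},\qquad I=\inf_{t>0}I(t),
\]
and their Gaussian analogues $I_G(t)=(b+\delta t)^2/(2\sigma^2(t))$ and $I_G=\inf_tI_G(t)$. We also put
\[
D=\min(b,\delta),\qquad\tau=b/\delta .
\]
Let $G$ be the continuous centered Gaussian process with the covariance of $X$, and let $L_G=\sup_t(G(t)-\delta t)$. Let $L_P$ be the stationary workload of the M/G/1 queue obtained by replacing each $W_n$ by $\gamma$.

The next condition is in force everywhere except in Theorem~\ref{poisson}.

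\begin{condition}\label{basic}
We have $N\ge3$ and $\delta\le N$. For some $c_0\in(0,1]$ and $C_0<\infty$, $Ee^{c_0v}\le C_0$ and $V(t)\le C_0t^{-c_0}$ for $t\ge1$.
\end{condition}

\section{Overflow theorems}\label{results}

In all limit statements $N\to\infty$, and $b$ and $\delta$ depend on $N$.

\subsection{A uniform formula}

Define the boundary crossing probability
\[
\Pi=P\Big(G(t)>\sigma(t)\sqrt{2I(t)}\ \text{ for some }t\ge1/N\Big).
\]
With $I_G(t)$ in place of $I(t)$, the boundary would be the line $b+\delta t$.

\begin{theorem}\label{main}
There are $c,C>0$, depending only on $\gamma$, $c_0$ and $C_0$, with the following property. If $I\ge1$ and
\[
\eta:=(I/D)^{1/4}\log^2N\le c,
\]
then
\[
\left|\frac{P(L>b)}{\Pi}-1\right|\le C\eta .
\]
\end{theorem}

Under the following condition $\Pi$ can be evaluated.

\begin{condition}\label{lrd}
The laws of $W_1$ and $v$ are fixed. For some $H\in(1/2,1)$ and $c_1>0$, $\Cov(W_1(0),W_1(t))\sim c_1t^{2H-2}$ as $t\to\infty$. The strong mixing coefficient $\alpha_W(t)$ of $W_1$ is $O(t^{-p})$ for every $p<2-2H$.
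\end{condition}

Let $\mathcal H_{2H}=\lim_{S\to\infty}S^{-1}E\sup_{0\le t\le S}\exp(\sqrt2B_H(t)-t^{2H})$ be Pickands' constant, where $B_H$ is a standard FBM.

\begin{theorem}\label{closed}
Assume Condition~\ref{lrd}, and suppose that $N^a\le I\le N^{-a}\min(\delta,\tau^{2H})$ for some fixed $a>0$. Then
\begin{equation}\label{closedform}
P(L>b)\sim\frac{\mathcal H_{2H}}{2\sqrt{H(1-H)}}\;I^{\frac1{2H}-1}e^{-I}.
\end{equation}
\end{theorem}

\subsection{Range of the Poisson and Gaussian approximations}

\begin{theorem}\label{poisson}
For arbitrary stationary sources, any packet size law with mean one, all $\delta>0$ and all $0\le b\le\sqrt N$,
\[
\left|\frac{P(L>b)}{P(L_P>b)}-1\right|\le C\,\frac{1+b}{\sqrt N},
\]
where $C$ depends only on $\gamma$. Conversely, fix the laws of $W_1$ and $v$, with $Ev^2<\infty$, and let $b=y\sqrt N$ and $\delta=\theta\sqrt N$ with $y>0$. Then
\[
\liminf_{\theta\to\infty}\liminf_{N\to\infty}\frac{P(L>b)}{P(L_P>b)}\ge\exp\left(\frac{2y^2\Var W_1(0)}{(\gamma Ev^2)^2}\right).
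\]
\end{theorem}

For the remaining statements we recall the heavy-tailed sources of \cite{Dai}.

\begin{condition}\label{onoff}
The laws of $W_1$ and $v$ are fixed, and $W_1$ is a stationary alternating renewal process with values $1$ (ON) and $0$ (OFF). The ON and OFF distributions $F_1,F_2$ have densities and means $m_1,m_2$. Each has either finite variance or a regularly varying tail of index $-\alpha_i\in(-2,-1)$. At least one is of the second kind, and $\alpha$ is the smallest such $\alpha_i$. The limit
\[
w=\lim_{t\to\infty}\frac{(1-\gamma)^2\bar F_1(t)}{(1-\gamma)^2\bar F_1(t)+\gamma^2\bar F_2(t)}
\]
exists. We put $H=(3-\alpha)/2$.
\end{condition}

\begin{theorem}\label{gauss}
Suppose that $I\ge1$ and $\eta\to0$.

{\rm(a)} If $I^2/D\to0$, then $P(L>b)\sim P(L_G>b)$.

{\rm(b)} Under Condition~\ref{onoff}, if $\tau\to\infty$ and $I^2/\delta\to z\in(0,\infty)$, then
\[
\frac{P(L>b)}{P(L_G>b)}\to e^{\chi z},\qquad\chi=\frac{(2-\alpha)(3-\alpha)}{4-\alpha}\,(w-\gamma).
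\]
\end{theorem}

\begin{remark}
Heavy ON-periods $(w=1)$ and heavy OFF-periods $(w=0)$ lead to the same kind of FBM limit in \cite{Dai}. At the threshold in {\rm(b)}, the Gaussian queue underestimates the overflow probability in the first case and overestimates it in the second.
\end{remark}

\subsection{From Weibull to power decay}

Let $B$ have the beta distribution with parameters $2-\alpha$ and $2$, and define
\begin{align*}
\Psi(u)&=\tfrac12u^2\left(wEe^{(1-\gamma)uB}+(1-w)Ee^{-\gamma uB}\right),\\
\Lambda(M)&=\inf_{s>0}\,\sup_{u\ge0}\left\{u(1+1/s)-Ms^{1-\alpha}\Psi(u)\right\}.
\end{align*}

\begin{theorem}\label{cross}
Assume Condition~\ref{onoff}, $\log N\ll\delta\ll N$ and $\tau\to\infty$. Put $M=NV(\tau)/\delta$. Suppose that $\delta\Lambda(M)\gg\log N$, and that either $w>0$ or $M$ is bounded away from zero. Then
\[
-\log P(L>b)\sim\delta\,\Lambda(M).
\]
Moreover, with $\Lambda_\infty=\frac12H^{-2H}(1-H)^{2H-2}$,
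\begin{equation}\label{ends}
\Lambda(M)\sim\frac{\Lambda_\infty}{M}\quad(M\to\infty),\qquad
\Lambda(M)\sim\frac{\log(1/M)}{1-\gamma}\quad(M\to0,\ w>0).
\end{equation}
\end{theorem}

The first case of \eqref{ends} gives the exponent of Norros. The second gives a power of $b$ with index $-(\alpha-1)\delta/(1-\gamma)$.

\begin{remark}
Consider Condition~\ref{onoff} with $\bar F_1(t)\sim ct^{-\alpha}$ and $\bar F_2=o(\bar F_1)$. Then Condition~\ref{lrd} holds as well. The covariance asymptotics are proved in Heath {\em et al.}~\cite{HRS}. The mixing bound holds because a regenerative process whose cycle length has a density and a finite moment of order $1+p$ can be coupled with its stationary version at a time with finite $p$th moment \cite[Chapter~10]{Th}.

Take the heavy traffic scaling $\delta=\sqrt N$ of \cite{Dai} and $b=N^x$. With $x_1=\frac12+\frac1{4(\alpha-1)}$ and $x_2=\frac12+\frac1{2(\alpha-1)}$, the theorems give the following picture.
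\begin{center}
\begin{tabular}{ll}
$1/2<x<x_1$ & $P(L>b)\sim P(L_G>b)$\\
$x=x_1$ & $P(L>b)/P(L_G>b)$ tends to a constant larger than one\\
$1/2<x<x_2$ & the closed form \eqref{closedform} holds\\
$x>x_2$ & $-\log P(L>b)\sim\frac{\alpha-1}{1-\gamma}(x-x_2)\sqrt N\log N$
\end{tabular}
\end{center}
\end{remark}

\section{Proof of main theorems}\label{proofs}

We begin with two lemmas on maxima that do not involve the queue. For jointly Gaussian standard normal variables $g_1,\dots,g_d$ and positive numbers $r_j$, put
\[
q(x)=P\Big(\max_j(g_j-r_j)>x\Big),\qquad\bar r=\max_jr_j .
\]
The first lemma is a standard form of Gaussian anti-concentration and concentration (compare \cite{CCK}).

\begin{lemma}\label{hazard}
For $-1\le x\le y\le1$,
\[
q(x)\le e^{(\bar r+2)(y-x)}q(y),\qquad\bar\Phi^{-1}(q(y))\ge\bar\Phi^{-1}(q(x))+y-x .
\]
\end{lemma}

\begin{proof}
Split according to the least index $j$ that attains the maximum, and condition on the residuals $g_k-\Cov(g_k,g_j)g_j$. These are independent of $g_j$. Since no correlation exceeds one, the event that $j$ is this index then says that $g_j$ lies in an upper half-line. The conditional probabilities at levels $x$ and $y$ therefore have ratio at most $\bar\Phi(r_j+x)/\bar\Phi(r_j+y)$. The normal hazard rate at $u$ is at most $u^++1$, which gives the first bound. The second is the Gaussian isoperimetric inequality, because the maximum is a $1$-Lipschitz function of a standard Gaussian vector.
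\end{proof}

\begin{lemma}[Cram\'er--Petrov theorem for maxima]\label{CP}
Let $S$ be a sum of $n$ i.i.d.\ copies of a centered vector $Z\in\mathbb R^d$ with $Ee^{|Z_j|/\ep}\le2$ for each $j$. Let $e_j$ be the coordinate vectors, and put
\[
\kappa(h)=\log Ee^{h\cdot S},\quad a_j=\partial_j\kappa(e_j),\quad I_j=a_j-\kappa(e_j),\quad r_j=\sqrt{2I_j}.
\]
Let $(g_j)$ have the correlation matrix of $S$. Let $\ell\ge\max(1,\log(nd/\ep))$, and suppose that $I_*=\min_jI_j\ge1$ and $\max_jI_j\le I_*+\ell$. If $\omega=\ep^{1/4}\ell^{7/4}\le c$, then
\[
P\Big(\max_j(S_j-a_j)>x\Big)=(1+O(\omega))\,q(0)\qquad\text{for }|x|\le\ep^{1/4}.
\]
All constants are absolute.
\end{lemma}

\begin{proof}
Put $\ep'=\ep\ell$ and $\beta=(\ep')^{-1/4}$. The letter $K$ denotes sufficiently large absolute constants. We call an additive error \emph{negligible} if it is $O(e^{-5\ell})$. Note that $n$, $d$ and $1/\ep$ are at most $e^\ell$.

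\emph{Step 1: the signed root nearly preserves distances.} Write $\|e\|=1+\Var(e\cdot S)^{1/2}$. For $|h|_1\le1$ and $|e|_1,|f|_1\le2$ we claim that
\begin{equation}\label{hess}
|\kappa''(h)[e,f]-\kappa''(0)[e,f]|\le C\ep'\|e\|\,\|f\|.
\end{equation}
By convexity $Ee^{|h\cdot Z|/\ep}\le2$. Hence the density $e^{h\cdot Z}/Ee^{h\cdot Z}$ is $1+O(\ep)$ in $L^2$, and is $1+O(\ep')$ outside an event of probability $2e^{-K\ell}$. By the Cauchy--Schwarz inequality, tilting changes $\Cov(e\cdot Z,f\cdot Z)$ by at most $C\ep'$ times the product of the standard deviations, plus $O(e^{-K\ell/2})$. Multiplying by $n$ gives \eqref{hess}.

Let $\sigma_j^2=\Var S_j$ and $R(h)=h\cdot\nabla\kappa(h)-\kappa(h)-\frac12\kappa''(0)[h,h]$, so that $I_j=\sigma_j^2/2+R(e_j)$. The derivative of $R$ at $h$ in direction $e$ is $(\kappa''(h)-\kappa''(0))[h,e]$. Integrating \eqref{hess} from $0$ to $e_j$ and using $I_j\ge1$, we get $\sigma_j\ge1$ and $|R(e_j)|\le C\ep'\sigma_j^2$. Integrating from $e_j$ to $e_k$, we get
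\[
|R(e_j)-R(e_k)|\le C\ep'\max(\sigma_j,\sigma_k)\,d_{jk},\qquad d_{jk}=\|e_j-e_k\|.
\]
Put $c_j=r_j/\sigma_j$, so that $c_j^2=1+2R(e_j)/\sigma_j^2=1+O(\ep')$. If $\sigma_j\ge\sigma_k$, then $\sigma_j-\sigma_k\le d_{jk}$, and
\[
|c_j^2-c_k^2|\le\frac{2|R(e_j)-R(e_k)|}{\sigma_j^2}+\frac{2|R(e_k)|(\sigma_j^2-\sigma_k^2)}{\sigma_j^2\sigma_k^2}\le\frac{C\ep'd_{jk}}{\sigma_j}.
\]
The vector $(\sigma_jg_j)$ has the covariance of $S$. The last two estimates show that
\begin{equation}\label{iso}
\big\|(r_kg_k-r_jg_j)-(\sigma_kg_k-\sigma_jg_j)\big\|_{L^2}\le C\ep'd_{jk}.
\end{equation}

\emph{Step 2: smoothing and change of measure.} Let $U_j=S_j-a_j$ and $U_j'=r_j(g_j-r_j)$. Then $dP_j=e^{U_j+I_j}dP$ and $dP_j'=e^{U_j'+I_j}dP$ are probability measures. For $|x|\le1$ put
\[
f_x(u)=\frac{\sum_ke^{\beta u_k}}{e^{\beta x}+\sum_ke^{\beta u_k}},\qquad
F_j(u)=\frac{e^{(\beta-1)u_j}}{e^{\beta x}+\sum_ke^{\beta u_k}}\le e .
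\]
We have $Ef_x(U)=\sum_je^{-I_j}E_jF_j(U)$, and the same identity with primes. Steps 3--5 will prove that
\begin{equation}\label{key}
E_jF_j(U)=(1+O(\omega))\,E_j'F_j(U')+O(e^{-4\ell}).
\end{equation}
This implies the lemma, as follows. With $\Delta=K\ell/\beta$,
\[
(1-e^{-K\ell})1\{\max u_k>x+\Delta\}\le f_x(u)\le1\{\max u_k>x-\Delta\}+e^{-(\beta-1)\Delta}\sum_ke^{u_k-x}.
\]
Since $Ee^{U_k}=Ee^{U_k'}=e^{-I_k}$, the probability in the lemma lies between the two values $P(\max U_k'>x\pm2\Delta)$, up to a factor $1+O(\omega)$ and an additive error $O(e^{-I_*-3\ell})$. By Lemma~\ref{hazard} and $\bar r/\min r_j\le C\sqrt\ell$, both values are $q(0)\exp(O(\Delta\sqrt\ell))=q(0)(1+O(\omega))$. Finally, $I_*\le Cn\ep^2$ gives $q(0)\ge\bar\Phi(\sqrt{2I_*})\ge ce^{-I_*-\ell/2}$, so the additive error is $O(\omega q(0))$.

\emph{Step 3: removal of distant coordinates.} Fix $j$ from now on. By \eqref{hess}, if $d_{jk}^2>K\ell$, then
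\[
E_je^{(U_k-U_j)/2}=\exp\Big(\frac{I_j-I_k}2+\kappa\Big(\frac{e_j+e_k}2\Big)-\frac{\kappa(e_j)+\kappa(e_k)}2\Big)\le e^{\ell/2-d_{jk}^2/10}.
\]
By \eqref{iso} the same bound holds with primes. So, outside an event of negligible probability, all such $k$ have $U_k\le U_j-\ell$, and deleting them from the denominator changes $F_j$ by a factor of at most $1+de^{-\beta\ell}$. We may thus keep only the coordinates with $d_{jk}^2\le K\ell$. Call the resulting function $F$.

Let $\pi_0(u)$ and $\pi_k(u)$ be the shares of $e^{\beta x}$ and $e^{\beta u_k}$ in its denominator. Then
\[
F(u+sy)=F(u)\,e^{(\beta-1)sy_j}\Big/\Big(\pi_0+\sum_k\pi_ke^{\beta sy_k}\Big).
\]
For $\beta|y|_\infty\le1$, $0\le s\le1$ and $0\le m\le3$, this gives $F(u+y)\asymp F(u)$ and
\begin{equation}\label{der}
\Big|\frac{d^m}{ds^m}F(u+sy)\Big|\le CF(u)\,\beta^m\Big(|y_j|^3+\sum_k\pi_k(u)|y_k|^3\Big)^{m/3}.
\end{equation}
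Also $\sum_k|\partial_kF|\le C\beta F$ and $\sum_{k,l}|\partial_k\partial_lF|\le C\beta^2F$.

\emph{Step 4: replacement by Gaussian summands.} Under $P_j$, the vector $U-E_jU$ is a sum of $n$ i.i.d.\ copies of a centered vector $y$. We replace them one at a time by centered Gaussian vectors with the same covariance. Let $p_i$ be the expectation of $F$ after $i$ replacements. Then $p_i$ and $p_{i+1}$ both have the form $EF(Q+y)$, with the same $Q$ and with an independent $y$ that is either original or Gaussian. In both cases $|y|_\infty\le K\ep'$ outside an event of negligible probability. In particular $EF(Q)\le Cp_i$.

Put $s_0^2=\Var y_j$, $\zeta_k=\Cov(y_k,y_j)/s_0^2$ and $z=y-y_j\zeta$. By \eqref{hess} and Step 3,
\[
ns_0^2\ge1,\qquad\Var z_k\le\Var(y_k-y_j)\le C\ell/n,\qquad|\zeta_k|\le C\sqrt\ell,\qquad z_j=0 .
\]
Let $\lambda=is_0^2$. If $\lambda<1$, expand $F(Q+y)$ to second order in $y$. The Taylor polynomials have the same expectation for the two choices of $y$, and restricting them to $|y|_\infty\le K\ep'$ has a negligible effect. By \eqref{der}, the expected remainder is at most $C\beta^3\ep'(s_0^2+\ell/n)EF(Q)$. There are at most $\min(n,1+s_0^{-2})$ such steps, so these relative errors sum to $O(\beta^3\ep\ell^2)$.

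If $\lambda\ge1$, we use the Gaussian summands already present in $Q$. They allow us to write $Q=Q_0+\xi\zeta$, with $\xi\sim N(0,\lambda)$ independent of $Q_0$. For fixed $y$ with $|y|_\infty\le K\ep'$, shifting $\xi$ gives
\[
EF(Q+y)=E\Big[F(Q+z)\exp\Big(\frac{\xi y_j}{\lambda}-\frac{y_j^2}{2\lambda}\Big)\Big].
\]
The event $|\xi|>K\sqrt{\lambda\ell}$ contributes negligibly, both here and to the Taylor polynomial of the integrand. On its complement we expand the integrand to second order in $y$. Since $|z|_\infty\le C\ep\ell^{3/2}\le1/\beta$, \eqref{der} bounds the remainder by
\[
CF(Q)\Big(\beta^3\sum_k\pi_k(Q)|z_k|^3+(\ell/\lambda)^{3/2}|y_j|^3\Big).
\]
Its expectation is at most $C\ep\ell^{5/2}(\beta^3/n+s_0^2\lambda^{-3/2})EF(Q)$. The polynomials cancel as before. The sum of $s_0^2(is_0^2)^{-3/2}$ over $is_0^2\ge1$ is bounded. Hence all the relative errors sum to $O(\beta^3\ep\ell^{5/2})=O(\omega)$, and
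\[
E_jF(U)=(1+O(\omega))EF(\tilde U)+O(e^{-4\ell}),
\]
where $\tilde U$ is Gaussian with the mean and covariance of $U$ under $P_j$.

\emph{Step 5: comparison of two Gaussian laws.} We compare $\tilde U$ with $U'$ under $P_j'$. Both $j$th coordinates are centered. By Taylor's formula and \eqref{hess},
\begin{align*}
E_j(U_k-U_j)&=I_j-I_k-\big(\kappa(e_k)-\kappa(e_j)-\nabla\kappa(e_j)\cdot(e_k-e_j)\big)\\
&=I_j-I_k-\tfrac12\Var(S_k-S_j)+O(\ep'\ell),\\
E_j'(U_k'-U_j')&=I_j-I_k-\tfrac12\Var(r_kg_k-r_jg_j).
\end{align*}
By \eqref{iso} these means differ by $O(\ep'\ell)$. By \eqref{hess} and \eqref{iso}, the covariances of the coordinates $u_j/r_j$ and $(u_k-u_j)/d_{jk}$ differ by $O(\ep')$ between the two laws.

The range $|u_j|>Kr_j\sqrt\ell$ is negligible. On the remaining range the two densities of $u_j$ have ratio $1+O(\ep'\ell)$. The conditional means and covariances of the other coordinates given $u_j$ differ entrywise by $O(\ep'\ell)$. Interpolate these means and covariances linearly. By Gaussian integration by parts and the last bounds of Step 3, the logarithmic derivative of the conditional expectation of $F$ along the interpolation is $O(\beta^2\ep'\ell)=O(\omega)$. This proves \eqref{key}.
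\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We need two estimates for $\kappa_t$. Suppose that $|\theta|(1+t)\le c$. Tilting by $e^{\psi(\theta)T_1(t)}$ has density $1+O(|\theta|t)$, so it changes the mean and the variance of $T_1(t)$ by such a factor. Differentiating \eqref{kappa} twice, we obtain
\begin{equation}\label{quad}
\kappa_t''(\theta)=\sigma^2(t)\big(1+O(|\theta|(1+t))\big).
\end{equation}
Since $Y_t\le1-\gamma$, Bennett's inequality gives, for all $t$ and $0\le\theta\le c$,
\begin{equation}\label{bennett}
\kappa_t(\theta)\le CNt\theta^2+CNV(t)e^{(1-\gamma)\psi(\theta)t}.
\end{equation}

\begin{lemma}\label{saddle}
Let $1\le J\le cD$, $\ep=4J/D$ and $\bar\theta=\ep/(1+t)$. For each $t>0$ one of the following holds.

{\rm(i)} $\bar\theta(b+\delta t)-\kappa_t(\bar\theta)>J$ and $I_G(t)>J$.

{\rm(ii)} The supremum defining $I(t)$ is attained at a root $\theta_t\in(0,\bar\theta)$ of $\kappa_t'(\theta)=b+\delta t$, and $I(t)=(1+O(\ep))I_G(t)$.
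\end{lemma}

\begin{proof}
If $\kappa_t'(\bar\theta)>b+\delta t$, then (ii) follows from \eqref{quad} and convexity. Otherwise \eqref{quad} shows that both $\kappa_t(\bar\theta)$ and $\bar\theta^2\sigma^2(t)/2$ are at most $\frac23\bar\theta\kappa_t'(\bar\theta)\le\frac23\bar\theta(b+\delta t)$. Both quantities in (i) are then at least $\bar\theta(b+\delta t)/3\ge\ep D/3>J$.
\end{proof}

In particular, $I\sim I_G$ whenever one of them is at least one and is $o(D)$.

\begin{proof}[Proof of Theorem~\ref{main}]
The hypothesis forces $D$, and hence $N$, to be large.

\emph{Large times.} Let $T_0=N^{C_1}$ with a large integer $C_1$. For $t\ge T_0$ and $\theta=c_0\log t/(4t)$, \eqref{bennett} gives $\kappa_t(\theta)\le1$. Together with $\sigma^2(t)\le CNt^{2-c_0}$ this yields
\begin{equation}\label{late}
\min(I(t),I_G(t))\ge c\delta\log t\qquad(t\ge T_0).
\end{equation}
Since $A$ is nondecreasing, an overflow at a time in $[m-1,m]$, with $m>T_0$ an integer, implies $X(m)>\delta m-\mu\ge\delta m/2$. This has probability at most $em^{-c_0\delta/8}$. The sum over $m$ is at most $N^{-\delta}$.

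\emph{The queue on a grid.} Let $h=N^{-8}$ and $t_j=jh$ for $1\le j\le T_0/h$. Put
\[
J=I+(C_1+10)\log N,\qquad\cJ=\{j:I(t_j)\le J\}.
\]
By Lemma~\ref{saddle}, for each $j$ some $\theta\in(0,1]$ satisfies $\theta(b+\delta t_j)-\kappa_{t_j}(\theta)\ge\min(I(t_j),J)$. Using this $\theta$ and the monotonicity of $A$, we get
\begin{equation}\label{cell}
I(t)\ge\min(I(t_j),J)-\mu h\qquad(t_j-h<t\le t_j).
\end{equation}
With \eqref{late}, this shows that $\min_{\cJ}I(t_j)\in[I,I+\mu h]$.

An overflow in the $j$th cell implies $X(t_j)>b+\delta t_j-\mu h$. For $j\notin\cJ$ this has probability at most $2e^{-J}$. For $j\in\cJ$ put $U_j=\theta_{t_j}(X(t_j)-b-\delta t_j)$. Then
\[
P\Big(\max_{\cJ}U_j>0\Big)\le P(L>b)\le P\Big(\max_{\cJ}U_j>-\mu h\Big)+O(N^{-2}e^{-I}).
\]
So far we have used only $I\ge1$ and $J\le cD$. Under these two assumptions a union bound gives
\begin{equation}\label{crude}
P(L>b)\le N^Ce^{-I}.
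\end{equation}

Now apply Lemma~\ref{CP} to $Z_j=\theta_{t_j}(A_1(t_j)-\gamma t_j)$, $j\in\cJ$. Since $\theta_{t_j}(1+t_j)\le4J/D$ and $Ee^{\theta A_1(t)}\le e^{t\psi(\theta)}$, its moment condition holds with $\ep=CJ/D\le CI\log N/D$. We may take $\ell=C\log N$, so that $\omega\le C\eta$. Here $I_j=I(t_j)$ and $g_j=g(t_j)$, where $g(t)=G(t)/\sigma(t)$. Since $I\le N$, we have $q(0)\ge cN^{-1/2}e^{-I}$. Therefore
\begin{equation}\label{discrete}
P(L>b)=(1+O(\eta))\,q(0).
\end{equation}

\emph{The Gaussian process on the grid.} For $t\le1/N$ we have $I_G(t)\ge cb^2>2J$. By Lemma~\ref{saddle}, every $t_j$ with $j\in\cJ$ exceeds $1/N$, and so $\Pi\ge q(0)$.

For $s,t\ge1/N$ with $|t-s|\le1$,
\[
E(g(t)-g(s))^2\le4\sigma^2(|t-s|)/\sigma^2(t)\le C|t-s|/t .
\]
By the Sudakov--Fernique and Borell inequalities, $g$ oscillates by more than $N^{-2}$ on a given cell with probability at most $Ce^{-cN^3}$. Otherwise, by \eqref{cell}, a crossing in the $j$th cell implies $g(t_j)>\sqrt{2\min(I(t_j),J)}-2N^{-2}$. The same two inequalities and \eqref{late} bound the probability of a crossing in $[m,m+1]$, $m\ge T_0$, by $m^{-c\delta}$. Hence
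\[
\Pi\le q(-2N^{-2})+O(N^{-2}e^{-I})=(1+O(1/N))\,q(0),
\]
by Lemma~\ref{hazard}. Since $\eta\ge N^{-1/4}$, the theorem follows from \eqref{discrete}.
\end{proof}

\subsection{Proof of Theorem~\ref{closed}}

Under either Condition~\ref{lrd} or Condition~\ref{onoff}, $\sigma^2(t)/N$ is a fixed, locally bounded function that is regularly varying with index $2H$. As $\tau\to\infty$, the ratio $\sigma^2(s\tau)/\sigma^2(\tau)$ tends to $s^{2H}$ uniformly for bounded $s$, and by Potter's bounds it is at most $Cs^{1+H}$ for $s\ge1$. With $E_0=b^2/\sigma^2(\tau)$, it follows that
\begin{equation}\label{rv}
I_G\sim\Lambda_\infty E_0,\qquad\text{and}\quad I_G(t)\sim I_G\ \text{ implies }\ t/\tau\to H/(1-H).
\end{equation}
The hypotheses of Theorem~\ref{closed} give $\tau\to\infty$ and $\eta\to0$, so $P(L>b)\sim\Pi$. They also give $I\asymp E_0\asymp\delta^2\tau^{2-2H}/N$, and hence $\tau\le N^C$.

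\emph{Step 1: curvature of the boundary.} Put $\theta_0=b/\sigma^2(\tau)$, so that $\theta_0\tau=E_0/\delta\le CN^{-a}$. Let $x$ range over a bounded subset of $\mathbb C$, let $u=\psi(x\theta_0)$, and let $t\le C\tau$. Write $\xi=W_1-\gamma$, $\bar T(t)=\int_0^t\xi$ and $m(t)=Ee^{u\bar T(t)}$. Differentiating once at each end of the interval, as stationarity allows, gives
\[
m''(t)=u^2E\big[\xi(0)\xi(t)e^{u\bar T(t)}\big].
\]
Insert the identity $e^{u\bar T(t)}=1+u\int_0^t\xi(s)e^{u(\bar T(t)-\bar T(s))}ds$. In the integral, the factor that multiplies $\xi(0)$ is bounded and depends only on times from $s$ onwards. Thus
\[
m''(t)=u^2\Big(E\xi(0)\xi(t)+O\Big(|u|\int_0^t\alpha_W(s)ds\Big)\Big)=u^2\big(E\xi(0)\xi(t)+o(\tau^{2H-2})\big),
\]
where we took $p$ close to $2-2H$ and used $\tau\le N^C$.

Integrate this from $m(0)=1$ and $m'(0)=0$, and note that $u^2\tau^{2H}\to0$. The first term of \eqref{kappa} is linear in $t$ and is $o(E_0)$. We conclude that $\kappa_{s\tau}(x\theta_0)/E_0\to x^2s^{2H}/2$ together with its first two derivatives in $s$, locally uniformly in $s>0$ and $x\in\mathbb C$. By Cauchy's estimates the derivatives in $x$ converge too. The implicit function theorem then shows that $I(s\tau)/E_0\to(1+s)^2/(2s^{2H})$ locally in $C^2$.

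By Lemma~\ref{saddle} and \eqref{rv}, $I$ is therefore attained at some $t_*\sim\tau H/(1-H)$. With $r=\sqrt{2I}$ and $y=t/t_*-1$,
\begin{equation}\label{parab}
\sqrt{2I(t)}=r\big(1+(\tfrac12H(1-H)+o(1))y^2\big)\qquad\text{for }|y|\le y_0:=I^{-1/2}\log N,
\end{equation}
and $I(t)\ge I+c\log^2N$ outside this window. All $t_j$ with $j\in\cJ$ lie in the window. The probability of a crossing in the window thus lies between $q(0)$ and $\Pi$, and is asymptotic to $\Pi$.

\emph{Step 2: the crossing probability.} We use the theorem of Piterbarg and Prisyazhnyuk \cite[Theorem~D.3]{Pi}. If $Z$ is a centered stationary Gaussian process with covariance $\exp(-d|y|^{2H})$, and $d,k>0$, then as $r\to\infty$,
\begin{equation}\label{PP}
P\Big(\sup_{|y|\le1}\frac{Z(y)}{1+ky^2}>r\Big)\sim\mathcal H_{2H}\,d^{1/(2H)}\sqrt{\pi/k}\;r^{1/H-1}\bar\Phi(r).
\end{equation}
The part $|y|>y_0$ contributes $O(N^Ce^{-I-c\log^2N})$, by Pickands' theorem \cite[Theorem~D.2]{Pi}.

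Cover the window by a grid of spacing $\log N$ in $t$. We first show that passing to this grid shifts the level by only $o(1/r)$. On a cell with endpoint $t'$, regress $g(t)$ on $g(t')$, and let $R$ be the supremum of the residual. Then $R$ is independent of $g(t')$, and $g(t)\le g(t')^++R$. By the Sudakov--Fernique and Borell inequalities, $rR$ is sub-Gaussian with scale $Cr(\log N/\tau)^H\le N^{-a/3}$. Hence
\[
P\big(g(t')^++R>r,\ rR>N^{-a/6}\big)\le2e^{-I}E\big[e^{rR};rR>N^{-a/6}\big]\le C\exp(-I-cN^{a/3}).
\]
There are at most $N^C$ cells. Over one cell a boundary $r(1+ky^2)$ varies by $O(ry_0\log N/\tau)=o(1/r)$. This proves the claim for $g$, and the same argument applies to $Z$.

For distinct grid points $t,t'$ with coordinates $y,y'$,
\[
1-\Cov(g(t),g(t'))=\frac{\sigma^2(|t-t'|)-(\sigma(t)-\sigma(t'))^2}{2\sigma(t)\sigma(t')}=(\tfrac12+o(1))|y-y'|^{2H}
\]
uniformly, because $|t-t'|\to\infty$ and $\sigma'=O(\sigma/\tau)$ in the window. Fix $\epsilon>0$. By \eqref{parab} and Slepian's inequality on the grid, $\Pi$ lies asymptotically between the two values of \eqref{PP} with $d=(1\pm\epsilon)/2$ and $k=(1\mp\epsilon)H(1-H)/2$. A shift of $r$ by $o(1/r)$ does not affect these values. Letting $\epsilon\to0$ and substituting $r=\sqrt{2I}$ gives \eqref{closedform}. \hfill$\Box$

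\subsection{Proof of Theorem~\ref{poisson}}

As in \cite[Lemma~4.1]{Dai}, we may write $A(t)=\bar A(T^N(t))$, where $T^N=\sum_nT_n$ and $\bar A$ is an independent compound Poisson process with rate one and jump law that of $v$. Let
\[
Z=\sup_{t>0}\Big|\frac{T^N(t)}{N\gamma t}-1\Big|\le\frac1\gamma .
\]
The $L^p$ maximal ergodic inequality and Hoeffding's inequality give $\|Z\|_p\le C\sqrt{p/N}$ for $p\ge2$. Hence
\begin{equation}\label{hn}
f(n):=Ee^{nZ}-1\le nE[Ze^{nZ}]\le\frac{Cn}{\sqrt N}\exp\big(\min(Cn^2/N,\,n/\gamma)\big).
\end{equation}

Consider a random walk whose steps have density $P(v>x)$, $x>0$, and let $\nu_b$ be the number of steps it needs to exceed $b$. The density is at most one, so $P(\nu_b>n)\le b^n/n!$. By the Pollaczek--Khinchine formula, an M/G/1 queue with load $\rho'$ has overflow probability $E\min(\rho',1)^{\nu_b}$. Since $\bar A$ is nondecreasing, conditioning on $Z$ gives
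\[
E\big[\rho^{\nu_b}((1-Z)^+)^{\nu_b}\big]\le P(L>b)\le E\big[\rho^{\nu_b}(1+Z)^{\nu_b}\big],
\]
with $Z$ and $\nu_b$ independent. As $\rho^n$ decreases and $f(n)$ increases in $n$,
\[
|P(L>b)-P(L_P>b)|\le E[\rho^{\nu_b}f(\nu_b)]\le P(L_P>b)\,Ef(\nu_b).
\]
Use the first exponent in \eqref{hn} for $n\le2+e^{2+1/\gamma}b$. For larger $n$ use the second, together with $P(\nu_b\ge n)\le b^{n-1}/(n-1)!$. This gives $Ef(\nu_b)\le C(1+b)/\sqrt N$ and proves the first assertion.

For the converse put $s^2=\gamma Ev^2$. Kingman's heavy traffic theorem gives $P(L_P>b)\to e^{-2\theta y/s^2}$. The finite-dimensional central limit theorem gives
\[
\liminf_NP(L>b)\ge P\Big(\sup_t\Big(sB_{1/2}(t)+\int_0^t\tilde W-\theta t\Big)>y\Big),
\]
where $\tilde W$ is an independent centered Gaussian process with the covariance of $W_1$. Let $\zeta_h=\inf_{0<t\le h}t^{-1}\int_0^t\tilde W$. For fixed $\zeta$ and $h$, the Brownian first passage formula shows that
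\[
P\Big(\sup_{t\le h}\big(sB_{1/2}(t)-(\theta-\zeta)t\big)>y\Big)\sim e^{-2y(\theta-\zeta)/s^2}\qquad(\theta\to\infty).
\]
By Fatou's lemma, the double lower limit in the theorem is at least $Ee^{2y\zeta_h/s^2}$. By stationarity and Lebesgue's differentiation theorem, $\zeta_h\uparrow\tilde W(0)$ a.s.\ as $h\downarrow0$. This gives the stated bound. \hfill$\Box$

\subsection{Proof of Theorem~\ref{gauss}}

The function $\Psi$ is a form of the cumulant function of the intermediate limit of Gaigalas and Kaj~\cite{GK} and Dombry and Kaj~\cite{DK}. We derive the version that we need.

\begin{lemma}\label{cumul}
Under Condition~\ref{onoff}, as $t\to\infty$, $(Ee^{uY_t}-1)/V(t)\to\Psi(u)$ locally uniformly in $u\in\mathbb R$, and
\[
EY_t^3/V(t)\to\Psi'''(0)=3(w-\gamma)(2-\alpha)/(4-\alpha).
\]
\end{lemma}

\begin{proof}
Put $k_\alpha=(\alpha-1)(2-\alpha)(3-\alpha)/2$. By \cite{TWS},
\[
V(t)\sim\frac{t\,\big((1-\gamma)^2\bar F_1(t)+\gamma^2\bar F_2(t)\big)}{k_\alpha(m_1+m_2)}.
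\]
Define a measure $\nu$ on $(0,1]$ by $\nu((y,1])=k_\alpha\big((1-y)y^{-\alpha}+y^{1-\alpha}/(\alpha-1)\big)$ for $0<y<1$. Integration gives $\int y^k\nu(dy)=\binom k2EB^{k-2}$ for $k\ge2$. Let $\nu_*$ be the sum of the image of $w(1-\gamma)^{-2}\nu$ under $y\mapsto(1-\gamma)y$ and the image of $(1-w)\gamma^{-2}\nu$ under $y\mapsto-\gamma y$. Then $\int x^2\nu_*(dx)=1$ and $\Psi(u)=\int(e^{ux}-1-ux)\nu_*(dx)$.

The mean number of ON-periods that overlap $[0,t]$ by more than $yt$ is
\[
\frac1{m_1+m_2}\Big((1-y)t\bar F_1(yt)+\int_{yt}^\infty\bar F_1\Big)=V(t)\Big(\frac{w\,\nu((y,1])}{(1-\gamma)^2}+o(1)\Big),
\]
and similarly for OFF-periods. Given the position and length of such a period, the rest of the source consists of two ordinary alternating renewal processes running outwards from its ends. By the law of large numbers, with probability tending to one, all other overlaps are $o(t)$. Moreover, if the given overlap is $y't$, then $Y_t$ is $(1-\gamma)y'+o(1)$ for an ON-period and $-\gamma y'+o(1)$ for an OFF-period.

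Campbell's formula now gives $\liminf E\phi(Y_t)/V(t)\ge\int\phi\,d\nu_*$ for every continuous $\phi\ge0$ that vanishes near zero. So every weak limit of the probability measures $x^2P(Y_t\in dx)/V(t)$ on $[-1,1]$ dominates the probability measure $x^2\nu_*(dx)$, and hence equals it. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gauss}]
We keep the notation of the proof of Theorem~\ref{main}. In both cases $J^2/D$ is bounded. By Lemma~\ref{saddle}, $I_G(t_j)=I(t_j)+O(1)$ for $j\in\cJ$, and $I_G(t_j)\ge J-O(1)$ for $j\notin\cJ$. Also $P(\sup_{t\le1/N}G(t)>b)\le Ce^{-cb^2}$, and on each cell beyond $1/N$ the function $(b+\delta t)/\sigma(t)$ varies by a factor $1+O(N^{-7/2})$. The last part of that proof therefore applies to $L_G$. With $r_j^G=\sqrt{2I_G(t_j)}$ it gives
\[
P(L_G>b)\sim P\Big(\max_{\cJ}(g_j-r_j^G)>0\Big).
\]
By Lemma~\ref{saddle}, $|r_j^G-r_j|\le CJ^{3/2}/D$. By Lemma~\ref{hazard}, the right side is $q(0)\exp(O(J^2/D))$. With \eqref{discrete} this proves (a).

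In case (b), $\eta\to0$ implies $I\gg\log N$, so $J\sim I\sim I_G$. By \eqref{rv}, $t_j/\tau\to H/(1-H)$ uniformly in $j\in\cJ$. As $t\to\infty$ and $\theta t\to0$, \eqref{kappa} and Lemma~\ref{cumul} give
\[
\kappa_t(\theta)-\tfrac12\sigma^2(t)\theta^2=\big(\tfrac16\Psi'''(0)+o(1)\big)\sigma^2(t)\,t\,\theta^3 .
\]
The difference $I_G(t)-I(t)$ lies between the values of the left side at the two maximizers, $\theta_t$ and $(b+\delta t)/\sigma^2(t)$. These are asymptotically equal by \eqref{quad}. For $t=t_j$ with $j\in\cJ$ we obtain
\[
I_G(t)-I(t)=\big(\tfrac16\Psi'''(0)+o(1)\big)\frac{4t\,I_G(t)^2}{b+\delta t}\to\tfrac23H\Psi'''(0)z=\chi z .
\]
Thus $r_j^G=r_j+(\chi z+o(1))/r$ uniformly, where $r=\sqrt{2I}$. We have $\bar r\sim r$, and $\bar\Phi^{-1}(q(0))\sim r$ because $\log q(0)=-I+O(\log N)$. The two inequalities of Lemma~\ref{hazard} then give $q(x/r)/q(0)\to e^{-x}$ for every real $x$. Hence $P(L_G>b)\sim e^{-\chi z}q(0)$, which proves (b).
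\end{proof}

\subsection{Proof of Theorem~\ref{cross}}

\emph{The function $\Lambda$.} Let $\Lambda(M,s)$ be the supremum in the definition of $\Lambda(M)$. The function $\Psi$ is convex and superlinear, so $\Lambda(M,s)$ is finite, positive and continuous. Suppose that $M$ is bounded below. The choices $u=Ks/M$ for small $s$ and $u=K/M$ for large $s$, with $K$ a large constant, confine the infimum to a fixed compact set of $s$. So $\Lambda$ is positive and continuous, and $\Psi(u)\sim u^2/2$ at zero gives the first part of \eqref{ends}.

If $w>0$, then $\Psi(u)\asymp e^{(1-\gamma)u}$ for $u\ge1$. Let $M\to0$ and $\lambda=\log(1/M)/(1-\gamma)$. For fixed $s$ we have $\Lambda(M,s)\sim(1+1/s)\lambda$. On the other hand, $\Lambda(M,s)\ge(1-o(1))\lambda$ uniformly in $s$: take $u=\lambda s$ if $s\le1/\lambda$, and $u=\lambda-\log\lambda/(1-\gamma)$ otherwise. This gives the second part of \eqref{ends}.

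By passing to subsequences, we may assume that $M$ converges in $[0,\infty]$. Note that $\sigma^2(\tau)\sim M\delta\tau^2$.

\emph{The case $M\to\infty$.} By \eqref{rv} and \eqref{ends}, $I_G\sim\delta\Lambda(M)=o(D)$, so $I\sim I_G$. The upper bound on $P(L>b)$ is \eqref{crude}. For the lower bound take $t=\tau H/(1-H)$ and $\theta=(b+\delta t)/\sigma^2(t)$. By \eqref{quad}, $\kappa_t(x\theta)/I_G\to x^2$ for all real $x$. The G\"artner--Ellis theorem gives $\log P(X(t)>b+\delta t)\sim-I_G$.

\emph{Upper bound for bounded $M$.} Use the grid $t_k=kb/(N\mu)$, $k\ge1$. An overflow implies $X(t_k)>(1-1/N)(b+\delta t_k)$ for some $k$. An interval of length $\tau$ contains $O(N^2)$ grid points, and $\delta\Lambda(M)\gg\log N$. It therefore suffices, for fixed $\epsilon>0$ and large $N$, to find for every $t=s\tau$ some $\theta\ge0$ with
\begin{equation}\label{target}
(1-1/N)\theta(b+\delta t)-\kappa_t(\theta)\ge(1-2\epsilon)\delta\Lambda(M)+2\log^+s .
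\end{equation}
Let $s_0=c'/\Lambda(M)$ with $c'$ small. Since $1/M\le1/V(\tau)\le\tau$, we have $\Lambda(M)\le C\log\tau$, and so $s_0\tau\to\infty$.

For $s\le s_0$ take $\theta=2\Lambda(M)/\tau$. Then $\theta b=2\delta\Lambda(M)$. By \eqref{quad},
\[
\kappa_t(\theta)\le\theta^2\sigma^2(t)\le C\Lambda(M)^2M\delta\,(s_0^{2H}+o(1))\le\delta\Lambda(M)/2 ,
\]
so \eqref{target} holds.

For $s\ge s_0$ put $M_t=NV(t)/\delta$. Potter's bounds give $M_t\le CM\max(s^{-1},s^{(1-\alpha)/2})$. If $M_t<1$, take
\[
\theta=\frac ut,\qquad u=\frac{\log(1/M_t)}{(1+\epsilon)(1-\gamma)}.
\]
Then $\theta\le C\log t/t\to0$, and \eqref{bennett} gives $\kappa_t(\theta)\le C\delta$. The left side of \eqref{target} is at least $\delta((1-1/N)u-C)$. If $M\to0$, this proves \eqref{target} for all $s\ge s_0$. If $M\to M_0\in(0,\infty)$, it proves \eqref{target} for $s$ larger than a constant. For the remaining compact range of $s$, \eqref{kappa} and Lemma~\ref{cumul} give
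\begin{equation}\label{GE}
\kappa_{s\tau}(u/(s\tau))/\delta\to M_0s^{1-\alpha}\Psi(u)
\end{equation}
locally uniformly in $s>0$ and $u\in\mathbb R$. Then \eqref{target} follows from the definition of $\Lambda$.

\emph{Lower bound for bounded $M$.} If $M\to M_0>0$, then \eqref{GE} and the G\"artner--Ellis theorem give $\log P(X(s\tau)>b+\delta s\tau)\sim-\delta\Lambda(M_0,s)$ for each $s$. It remains to minimize over $s$.

Finally let $M\to0$ and $w>0$. Fix $s$, and put $t=s\tau$ and $k=\lceil\delta(1+2/s)/(1-\gamma)\rceil$, so that $k\le N$. A source is ON throughout $[0,t]$ with probability $p=(m_1+m_2)^{-1}\int_t^\infty\bar F_1\asymp V(t)$. Thus $Np\asymp M\delta$. The probability that exactly $k$ sources are ON throughout is at least
\[
(Np/k)^k(1-p)^N=\exp\big(-k\log(1/M)+O(\delta)\big).
\]
Given this event, $X(t)/t$ has mean $k(1-\gamma)-O(Np)$ and variance $O(NV(t)+N/t)=o(\delta)$. By Chebyshev's inequality it exceeds $\delta(1+1/s)$ with conditional probability tending to one, and then $L>b$. Letting $s\to\infty$ and using \eqref{ends} completes the proof. \hfill$\Box$

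\end{document}
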